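\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathop{\mathbf{E}}\nolimits}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\AS}{\mathrm{AS}}
\newcommand{\NS}{\mathrm{NS}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\Poly}{\mathrm{Poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sign}{\mathrm{sign}}

\title{Structure and sensitivity of Boolean functions\\ with an excluded minor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

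\begin{abstract}
A minor of a Boolean function is obtained by fixing, negating and identifying variables. Polynomial threshold functions (PTFs) of degree $d$ form a minor-closed class, and so do degree-$d$ polynomials modulo $m$. We prove that every proper minor-closed class is built, up to small error, from generalizations of these two examples. If $f$ omits some $k$-variable minor, then $f$ is $\eps$-close to a function that evaluates a modular polynomial map of degree less than $k$ and uses the result to select one of boundedly many bounded-degree PTFs. The map takes values in a compact nilspace that depends only on $k$ and $\eps$.

We also show that a minor-closed class has average sensitivity $o(n)$, and is uniformly noise stable, if and only if its symmetric members change sign $o(n)$ times. Thus the principle behind the Gotsman--Linial conjecture, that symmetric functions govern sensitivity, holds qualitatively in every such class.

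The structure theorem follows from an inverse theorem, in every order $k$, for box norms taken over a random partition of the variables. The main ingredients are the Candela--Szegedy theorem on cubic couplings, a test for polynomials modulo~$1$, and a method for passing from small subcubes to the whole cube. The constants are independent of $n$ but are not effective.
\end{abstract}

\section{Introduction}

A function $g(z_1,\dots,z_k)$ is a \emph{minor} of $f:\zo^n\to\{-1,1\}$ if
\[
g(z)=f(\ell_1,\dots,\ell_n),\qquad \ell_i\in\{0,1,z_1,1-z_1,\dots,z_k,1-z_k\}.
\]
A class of Boolean functions is \emph{minor-closed} if it contains the minors of its members, and \emph{proper} if it omits at least one function.

The degree-$d$ PTFs, that is, the signs of real polynomials of degree at most $d$, form a proper minor-closed class. Diakonikolas, Raghavendra, Servedio and Tan \cite{DRST}, and independently Harsha, Klivans and Meka \cite{HKM}, proved that these functions have sublinear average sensitivity and are noise stable. The passage from the first property to the second in \cite[Section~7]{DRST}, which follows an argument of Peres \cite{Peres}, uses nothing about PTFs except closure under minors.

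This suggests asking how much of the theory comes from minor-closure alone. Noise stability cannot follow from it, since polynomials of degree $d$ modulo $m$ also form a proper minor-closed class. Some examples come with no algebraic description. One is the class of functions that three players can compute with a fixed number of bits, in the number-on-forehead model, under every partition of the input \cite{CKKSTT}. We give an approximate description of all proper minor-closed classes, and we determine which ones are noise stable.

\subsection{Sensitivity and Box Norms}

The \emph{average sensitivity} $\AS(f)$ is the expected number of neighbors of a uniform $x$ at which $f$ differs from $f(x)$. The \emph{noise sensitivity} $\NS_\eps(f)$ is the probability that $f$ changes when each bit of $x$ is flipped independently with probability $\eps$. An \emph{alternation} of a symmetric function $h(x_1+\dots+x_n)$ is an index $j$ with $h(j)\ne h(j+1)$.

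Given disjoint \emph{blocks} $H_1,\dots,H_k\subseteq[n]$, points $x,z\in\zo^n$ and $\omega\in\zo^k$, let $x^\omega$ agree with $z$ on the blocks $H_j$ with $\omega_j=1$ and with $x$ elsewhere. Note that $\omega\mapsto f(x^\omega)$ is a minor of $f$. For real-valued $g$ define
\[
\|g\|_{\Box k}^{2^k}=\E\prod_{\omega\in\zo^k}g(x^\omega),
\]
where $x,z$ are uniform and $(H_1,\dots,H_k)$ is a uniformly random ordered partition of $[n]$.

\subsection{Main Results}

The modular part of our description is a \emph{polynomial map} $Q:\zo^n\to X$ into a compact $s$-step nilspace of finite rank (Section~\ref{sec:nil}). The basic example is a tuple of real polynomials of degree at most $s$, reduced modulo~$1$, with $X$ a torus. Polynomials modulo $m$ and polynomial maps into nilmanifolds are also examples. Nilspaces are the same objects that appear in the inverse theorem for the Gowers norms on general abelian groups \cite{ACS,CS2}.

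\begin{theorem}[Structure theorem]\label{thm:structure}
For every $k\ge2$ and $\eps>0$ there are a compact $(k-1)$-step nilspace $X$ of finite rank and an integer $D$ with the following property. Partition $X$ in any way into sets $X_1,\dots,X_r$ of diameter at most $1/D$. If some $k$-variable function is not a minor of $f:\zo^n\to\{-1,1\}$, then there are a polynomial map $Q:\zo^n\to X$ and degree-$D$ PTFs $f_1,\dots,f_r$ such that, for all but an $\eps$ fraction of inputs $x$,
\[
f(x)=f_j(x),\qquad\text{where $j$ is the index with } Q(x)\in X_j .
\]
\end{theorem}

We derive this from an inverse theorem for arbitrary bounded functions.

\begin{theorem}[Inverse theorem]\label{thm:inverse}
For every $k\ge2$ and $\delta>0$ there are a compact $(k-1)$-step nilspace $X$ of finite rank, a continuous $F:X\to[-1,1]$ and constants $D,c>0$ with the following property. If $g:\zo^n\to[-1,1]$ has $\|g\|_{\Box k}\ge\delta$, then
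\[
\E_x\big[g(x)\,L(x)\,F(Q(x))\big]\ge c
\]
for some polynomial map $Q:\zo^n\to X$ and some real polynomial $L$ with $\deg L\le D$ and $\|L\|_2\le1$.
\end{theorem}

Gotsman and Linial \cite{GL} conjectured that the most sensitive degree-$d$ PTF is symmetric. Our third result says that, in any minor-closed class, linear average sensitivity is always witnessed by symmetric functions.

\begin{theorem}[Sensitivity theorem]\label{thm:sens}
For a minor-closed class $\calC$ the following are equivalent.
\begin{enumerate}
\item The symmetric $n$-variable members of $\calC$ have $o(n)$ alternations.
\item The $n$-variable members of $\calC$ have average sensitivity $o(n)$.
\item $\sup_{f\in\calC}\NS_\eps(f)\to0$ as $\eps\to0$.
\item For every $\eps>0$ there is $D$ such that each member of $\calC$ agrees with a degree-$D$ PTF on all but an $\eps$ fraction of inputs.
\end{enumerate}
If they fail, there is $\alpha>0$ such that, for every $n$, $\calC$ contains a symmetric $n$-variable function with at least $\alpha n$ alternations.
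\end{theorem}

A symmetric degree-$d$ PTF has at most $d$ alternations, by symmetrization \cite{MP}. So the qualitative Boolean results of \cite{DRST,HKM} follow from the fact that a univariate polynomial has few roots.

\subsection{Application: agnostic learning}

\begin{corollary}\label{cor:learn}
If the symmetric members of a minor-closed class have $o(n)$ alternations, then the class is agnostically learnable from uniform random examples in polynomial time, for every fixed excess error.
\end{corollary}

\paragraph{Related work.}
For PTFs themselves much sharper bounds are known. Kane \cite{Kane} proved $\AS(f)\le\sqrt n\,(\log n)^{O_d(1)}$, and a recent preprint \cite{OAI} proves $\AS(f)\le 8d\sqrt n$. The exact form of the Gotsman--Linial conjecture is false \cite{Chapman}. We do not improve these bounds.

The work closest to Theorem~\ref{thm:inverse} is that of Bhangale, Khot, Liu and Minzer \cite{BKLM}; see also \cite{Minzer}. The norm $\|\cdot\|_{\Box 2}$ is their \emph{swap norm}, and they relate it to product functions and low-degree polynomials, with explicit bounds and over general alphabets. The case $k=2$ should be credited to them. We know of no earlier inverse theorem of this kind for $k\ge3$. The inverse theorem for Gowers norms on $\mathbb F_2^n$ does not apply: the mean-zero part of $\mathrm{MOD}_3$ has vanishing Gowers norms of all orders and a large swap norm.

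Mario Szegedy \cite{Sz} described the functions with bounded two-party communication under every partition, and Chattopadhyay et al.\ \cite{CKKSTT} showed that with three parties such functions can have very large circuit complexity. Theorem~\ref{thm:structure} describes them on average, for any fixed number of parties. For a single partition, an excluded minor bounds a higher-arity VC dimension. Chernikov and Towsner \cite{CT} showed that this gives approximation by cylinder sets, which are otherwise arbitrary. Lemma~\ref{lem:excluded} is a version of their result.

\subsection{Techniques}

We sample a minor using small random blocks, and let first $n\to\infty$ and then the block densities tend to $0$. The limit is a mixture of \emph{cubic couplings}, which Candela and Szegedy \cite{CS} classified. This is enough for Theorem~\ref{thm:sens}: translating along a fiber of the resulting nilspace produces symmetric minors.

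For Theorem~\ref{thm:inverse} the limit gives only a map $P$ into a nilspace that passes a local test. The test does not force $P$ to be near a polynomial map, because $P$ may switch between unrelated maps across the boundary of a noise-stable set. We show that nothing else can happen. First, $P$ is near a polynomial map on most small subcubes. Second, these local maps can be drawn from one global list of bounded length. The rule that chooses from the list has bounded total influence, and this is where the PTFs come from.

\subsection{Organization}

Section~\ref{sec:prelim} gives background and Section~\ref{sec:limit} constructs the limit. Section~\ref{sec:sens} proves Theorem~\ref{thm:sens} and Corollary~\ref{cor:learn}. Section~\ref{sec:main} reduces Theorems~\ref{thm:structure} and~\ref{thm:inverse} to one claim, which is proved in Sections~\ref{sec:test}--\ref{sec:claim}. Section~\ref{sec:disc} lists open questions.

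\section{Definitions and Background}\label{sec:prelim}

\subsection{Basic Definitions}

Let $\mu_\beta$ be the law of a set containing each coordinate independently with probability $\beta$. The \emph{subcube} $(S,x)$ consists of the points that agree with $x$ outside $S$. It is a \emph{$\beta$-subcube} if $S\sim\mu_\beta$ and $x$ is uniform. Nested random subcubes $R'\subseteq R$ share the point $x$, and the smaller free set is obtained by deleting coordinates independently.

For $p=(p_1,\dots,p_m)$ with positive entries and sum at most $1$, a \emph{$p$-cube} is the tuple $(x^\omega)_{\omega\in\zo^m}$ where $x,z$ are uniform and each coordinate independently joins $H_j$ with probability $p_j$. It has \emph{scale} $\beta$ if all $p_j=\beta$. Put $\|g\|_p^{2^m}=\E\prod_\omega g(x^\omega)$, and write $\|g\|_H$ when the blocks are fixed.

Unmarked norms are $L^2$ norms, and $\|\cdot\|_R$ is the norm on a subcube $R$. On $\T=\R/\Z$, absolute value means distance to the nearest integer. For an abelian group $G$, let $\Poly_d(G)$ be the set of functions $\sum_{|I|\le d}c_I\prod_{i\in I}x_i$ with $c_I\in G$, and let $\Poly_{-1}(G)=\{0\}$. The total influence of a real function is $\Inf(a)=\sum_I|I|\,\widehat a(I)^2$. If $|a|,|b|\le1$ then $\Inf(ab)\le2\Inf(a)+2\Inf(b)$.

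\subsection{Probabilistic Facts}

\begin{fact}\label{fact:box}
If all $|g_\omega|\le1$, then $|\E\prod_\omega g_\omega(x^\omega)|\le\|g_0\|_H$. In particular $|\E g|\le\|g\|_H$. Shrinking a block does not decrease $\|g\|_H$. The same statements hold for $\|\cdot\|_p$.
\end{fact}

The first statement is the Gowers--Cauchy--Schwarz inequality. For the monotonicity, $\|g\|_H^{2^m}=\|\E_{H_j}\Phi\|^2$, where $\Phi$ is the product over the face $\omega_j=0$ and $\E_{H_j}$ averages over the coordinates of $x$ in $H_j$.

\begin{fact}[Small-set expansion; see {\cite[Chapter 9]{OD}}]\label{fact:sse}
If $x'$ is obtained from a uniform $x$ by resampling each bit independently with a common probability that is at least $\beta$, then $\Pr[x,x'\in B]\le\Pr[x\in B]^{1+\beta/2}$.
\end{fact}

\subsection{Nilspaces and Cubic Couplings}\label{sec:nil}

A compact \emph{$s$-step nilspace} is a compact metric space $X$ with closed sets $C^n(X)$ of maps $\zo^n\to X$, which we call \emph{polynomial maps}, subject to three axioms. Minors of polynomial maps are polynomial. Every map $\zo\to X$ is polynomial. A map on $\zo^n\setminus\{1^n\}$ that is polynomial on each face $\omega_j=0$ extends to a polynomial map, uniquely when $n=s+1$. We use the following standard properties \cite{ACS,Can}.

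\begin{fact}\label{fact:nil}
Products of nilspaces are nilspaces, and a $0$-step nilspace is a point. Let $X$ be a compact $s$-step nilspace with $s\ge1$.
\begin{enumerate}
\item A compact abelian group $Z$ acts freely and continuously on $X$, and the quotient $\pi:X\to X'$ is a compact $(s-1)$-step nilspace. The map $Q\mapsto\pi Q$ sends $C^n(X)$ onto $C^n(X')$, and its fibers are the sets $Q+\Poly_s(Z)$.
\item Each $C^n(X)$ carries a Haar probability measure. It is invariant under adding members of $\Poly_s(Z)$, and it projects to the Haar measure on $C^n(X')$.
\item $X$ has \emph{finite rank} if $X'$ has finite rank and $Z$ is a finite product of circles and finite cyclic groups. Every compact $s$-step nilspace is an inverse limit of finite-rank ones, and there are countably many finite-rank nilspaces up to isomorphism.
\end{enumerate}
\end{fact}

A \emph{cubic coupling} on a standard Borel space $\Omega$ is a sequence of laws $\nu^m$, $m\geq 0$, of tuples $(Y_\omega)_{\omega\in\zo^m}$ in $\Omega$ with three properties.
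\begin{itemize}
\item \emph{Consistency:} if $\phi:\zo^l\to\zo^m$ is injective and each of its coordinates is a constant or a literal, then $(Y_{\phi(\omega)})_\omega$ has law $\nu^l$.
\item \emph{Ergodicity:} $\nu^1=\nu^0\times\nu^0$.
\item \emph{Conditional independence:} the variables on the faces $\omega_1=0$ and $\omega_2=0$ are independent given those on the intersection.
\end{itemize}
The seminorms $\|w\|_{U^m}^{2^m}=\E\prod_\omega w(Y_\omega)$ satisfy the Gowers--Cauchy--Schwarz inequality, and hence $\|w\|_{U^m}\ge|\E w|$ \cite[Section 3.3]{CS}.

\begin{theorem}[{\cite[Theorem 4.2]{CS}}]\label{thm:CS}
For every cubic coupling and every $k\ge2$ there are a compact $(k-1)$-step nilspace $X$ and a measurable $\gamma:\Omega\to X$ with the following properties. For each $m$, the law of $(\gamma(Y_\omega))_\omega$ is the Haar measure on $C^m(X)$. Every bounded $w$ with $\E[w\mid\gamma]=0$ has $\|w\|_{U^k}=0$.
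\end{theorem}

\section{The Small-Noise Limit}\label{sec:limit}

Fix a sequence of functions $u_j:\zo^{n_j}\to[-1,1]$. Limits in $j$ are taken along a fixed nonprincipal ultrafilter, and limits of laws are weak limits. Let $\lambda_p$ be the limit in $j$ of the law of $(u_j(x^\omega))_\omega$ on a $p$-cube.

\begin{lemma}\label{lem:limit}
Fix $q=(q_1,\dots,q_N)$ with sum less than $1$. Then $\lambda_{(q,p)}$ converges as $p\to0$ in $(0,1)^m$.
\end{lemma}

\begin{proof}
Let $y(x)$ be the tuple of values of $u_j$ on the cube at $x$ spanned by the first $N$ blocks, and call the remaining blocks $H_1,\dots,H_m$. It suffices to prove convergence of
\[
\Lambda(p)=\lim_j\E\prod_{\omega\in\zo^m}f_\omega(y(x^\omega))
\]
for continuous $f_\omega$ bounded by $1$. We bound the effect of changing $p_1$.

Take uniform bits $s_i^0,s_i^1$ for $2\le i\le m$, let $s(\omega)=(0,s_2^{\omega_2},\dots,s_m^{\omega_m})$, and put
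\[
M(p)=\lim_j\E\prod_{\omega}f_{s(\omega)}(y(x^\omega)).
\]
This is the box average of a single function, with one extra bit attached to each of $H_2,\dots,H_m$. As in Fact~\ref{fact:box}, $M$ is nonincreasing in every $p_i$. It is bounded, so it converges as $p\to0$.

Let $p'$ be obtained by decreasing $p_1$, and couple the blocks so that $H_1'\subseteq H_1$. For $b\in\zo$ let $\Phi_b=\prod_{\omega:\,\omega_1=0}f_{(b,\omega_2,\dots,\omega_m)}(y(x^\omega))$, so that $\Lambda(p)=\lim_j\langle\E_{H_1}\Phi_0,\Phi_1\rangle$. Given the bits, the expectation defining $M(p)$ is $\|\E_{H_1}\Phi\|^2$ for a product $\Phi$ over the face $\omega_1=0$. With probability at least $4^{1-m}$ this product is $\Phi_0$. By Cauchy--Schwarz and Pythagoras,
\[
|\Lambda(p')-\Lambda(p)|^2\le\lim_j\|\E_{H_1'}\Phi_0-\E_{H_1}\Phi_0\|^2\le4^{m-1}\big(M(p')-M(p)\big).
\]
The same argument applies to each coordinate of $p$. Changing coordinates one at a time shows that $\Lambda$ is Cauchy as $p\to0$.
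\end{proof}

Now fix $\alpha\in(0,1)$. Make each coordinate \emph{free} with probability $\alpha$, and put it in a \emph{reference block} $G_i$ with probability $(1-\alpha)2^{-i}$, for $i\ge1$. Choose two uniform assignments to each $G_i$. We call all this data the \emph{environment}.

Let $\Omega=[-1,1]^V$, where $V$ is the family of finite sets of positive integers. For an assignment $x$ to the free coordinates, define $Y(x)\in\Omega$ as follows: $Y(x)_v$ is the value of $u_j$ at $x$ when $G_i$ receives its second assignment for $i\in v$ and its first otherwise. Write $W(y)=y_\emptyset$. Then $W\circ Y$ is the restriction of $u_j$ to an $\alpha$-subcube.

Take the law of $(Y(x^\omega))_{\omega\in\zo^m}$ over a random environment and a $p$-cube in the free coordinates. Pass to the limit in $j$ and then let $p\to0$. By Lemma~\ref{lem:limit} this gives a law $\nu^m$. The next lemma adapts the treatment of exchangeable arrays in \cite[Section 6]{CS}.

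\begin{lemma}\label{lem:coupling}
There is a Borel map $T:\Omega\to[0,1]$ that almost surely takes the same value at all vertices, such that for almost every $t$ the laws $\nu^m_t=\nu^m(\cdot\mid T=t)$ form a cubic coupling.
\end{lemma}

\begin{proof}
Composing a $p$-cube with an injective $\phi$ merges some blocks, discards others, and exchanges $x$ and $z$ on some blocks. The result is a $p'$-cube, with $p'\to0$ as $p\to0$. Hence $(\nu^m)$ is consistent.

Let $\mathcal F$ be generated by the face $\omega_1=0$, and $\mathcal F_0$ by the face $\omega_1=\omega_2=0$. Let $\Phi$ and $\Psi$ be continuous functions of the faces $\omega_2=0$ and $\omega_1=0$ respectively, involving only the first $N$ reference blocks. For $i>N$, let $\Psi_i$ be $\Psi$ with the reference block $G_i$ in the role of the block $H_2$. Then $\Psi_i$ is $\mathcal F_0$-measurable. The density of $G_i$ tends to $0$, so by Lemma~\ref{lem:limit} the pair $(\Phi,\Psi_i)$ converges in law to $(\Phi,\Psi)$. Thus
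\[
\|\E[\Phi\mid\mathcal F_0]\|^2\ge\lim_i\E[2\Phi\Psi_i-\Psi_i^2]=\E[2\Phi\Psi-\Psi^2].
\]
The supremum of the right side over $\Psi$ is $\|\E[\Phi\mid\mathcal F]\|^2$. Therefore $\E[\Phi\mid\mathcal F]=\E[\Phi\mid\mathcal F_0]$, which is conditional independence.

Let $(Aw)(Y_0)=\E[w(Y_1)\mid Y_0]$. This Markov operator is self-adjoint. Conditional independence and consistency give $\langle Aw,Aw'\rangle=\E[w(Y_{10})w'(Y_{01})]=\langle w,Aw'\rangle$. So $A$ is the conditional expectation onto a $\sigma$-algebra, which is generated modulo null sets by some $T$. We have $T(Y_0)=T(Y_1)$ almost surely, and $Y_0,Y_1$ are independent given this value. Since $T$ can be read from any one vertex, conditioning on it preserves consistency and conditional independence.
\end{proof}

\section{Average Sensitivity and Noise Sensitivity}\label{sec:sens}

\begin{proof}[Proof of Theorem~\ref{thm:sens}]
Suppose that (3) fails. We find symmetric members with $\alpha N$ alternations for every $N$. This proves $(1)\Rightarrow(3)$ and the last sentence of the theorem. If $\calC$ contains every function, take parity. Otherwise $\calC$ omits some $\sigma:\zo^k\to\{-1,1\}$ with $k\ge2$.

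Choose $u_j\in\calC$ and $\eps_j\to0$ with $\NS_{\eps_j}(u_j)\ge c>0$, and form the limit of Section~\ref{sec:limit}, with each coordinate free with probability $1/2$. Noise sensitivity is nondecreasing in the rate on $[0,1/2]$, so $\Pr[W(Y_0)\ne W(Y_1)]\ge c$. For each $m$, the function $\omega\mapsto W(Y_\omega)$ belongs to $\calC$ almost surely. By Lemma~\ref{lem:coupling} there is a cubic coupling $(\nu_t^m)$ for which this last property holds and $W$ is not almost surely constant.

Let $\gamma:\Omega\to X$ be given by Theorem~\ref{thm:CS}, and write $\E[W\mid\gamma]=F\circ\gamma$. Since $\|W-F\circ\gamma\|_{U^k}=0$ and $\sigma$ never occurs,
\[
0=\E\prod_\omega\frac{1+\sigma(\omega)W(Y_\omega)}2=\E\prod_\omega\frac{1+\sigma(\omega)F(\gamma(Y_\omega))}2\ge\Big(\E\frac{1-|F|}2\Big)^{2^k}.
\]
So $|F|=1$ and $W=F\circ\gamma$ almost surely. If $F$ is almost everywhere a function of $\pi(\xi)$, replace $X$ by $X'$, and repeat. As $F$ is not constant, we stop at an $s$-step nilspace with $s\ge1$ for which
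\[
\alpha:=\Pr_{\xi\in X,\,a\in Z}[F(\xi)\ne F(\xi+a)]>0 .
\]
The sequence $F(\xi),F(\xi+a),\dots,F(\xi+Na)$ has $\alpha N$ alternations in expectation. Hence there are $a\in Z$ and a sequence $h(0),\dots,h(N)$ with at least $\alpha N$ alternations such that
\[
B=\{\xi: F(\xi+ia)=h(i)\text{ for }0\le i\le N\}
\]
has positive measure. A Haar random $Q\in C^N(X)$ takes all its values in $B$ with probability at least $\Pr[B]^{2^N}>0$. By Fact~\ref{fact:nil}, $Q'(\omega)=Q(\omega)+|\omega|a$ is also Haar distributed, so $F\circ Q'\in\calC$ almost surely. With positive probability $F\circ Q'$ is the function $h(|\omega|)$. This function therefore lies in $\calC$.

$(3)\Rightarrow(2)$: as observed in \cite[Section 9]{DRST}, noise of rate $1/n$ flips exactly one bit with constant probability, so $\AS(f)=O(n\,\NS_{1/n}(f))$.

$(2)\Rightarrow(1)$: suppose a symmetric $N$-variable member has $\alpha N$ alternations, and let $m=\lfloor\alpha N/4\rfloor$. Fix all but $m$ variables, with the number of ones among them uniform in $\{0,\dots,N-m\}$. A random edge of the remaining cube joins layers $i$ and $i+1$ with probability at least $1/N$, for each $m-1\le i\le N-m$. At least $\alpha N/2$ alternations lie in this range. So some restriction has average sensitivity at least $\alpha m/2$.

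$(3)\Rightarrow(4)$: the Fourier weight of $f$ above degree $D$ is $O(\NS_{1/D}(f))$. Take the sign of the Fourier truncation.

$(4)\Rightarrow(3)$: degree-$D$ PTFs satisfy (1), and hence (3). Changing a function on an $\eps$ fraction of inputs changes its noise sensitivity by at most $2\eps$.
\end{proof}

Corollary~\ref{cor:learn} follows as in \cite{DRST}. By (3), all members of the class are within $\eps$ in $L^2$ of polynomials of some degree $D(\eps)$. For such a class, $L_1$ polynomial regression learns agnostically with excess error $\eps$ in time $\mathrm{poly}(n^{D(\eps)},1/\eps)$ \cite{KKMS}.

\section{The Structure Theorem}\label{sec:main}

\subsection{Overview of proof}

Fix $k\ge2$. A \emph{type} is a pair $(X,F)$, where $X$ is a compact $(k-1)$-step nilspace of finite rank and $F:X\to[-1,1]$ is continuous. A \emph{mixture} of type $(X,F)$ and size $C$ is a function
\[
\sum_{c=1}^{C}a_c(x)F(Q_c(x)),\qquad Q_c\in C^n(X),\quad a_c\ge0,\quad\sum_ca_c=1,\quad\Inf(a_c)\le C .
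\]
A product of two mixtures is a mixture of type $(X\times X',F\otimes F')$ and bounded size. Types $(X_i,F_i)$, $i\in\Z/m\Z$, can be \emph{merged} by taking $X=\Z/m\Z\times\prod_iX_i$ and $F(i,\xi)=F_i(\xi_i)$. A mixture of any one of these types is a mixture of the merged type.

A \emph{dual function} is one of the form $u(x)=\E_{H,z}\prod_{\omega\ne0}g_\omega(x^\omega)$, where $|g_\omega|\le1$ and $H$ is a uniformly random partition into $k$ blocks. For any subcube $R$ and any $w:R\to[-1,1]$,
\begin{equation}\label{eq:dual}
|\langle u|_R,w\rangle|\le\|w\|_{\Box k}.
\end{equation}
To see this, fix $H$ and $z$ on the fixed coordinates of $R$ and apply Fact~\ref{fact:box}.

\begin{claim}\label{claim:main}
For all $\alpha\in(0,1)$ and $\eps>0$ there are a type and a size such that, for every dual function $u$, the restriction of $u$ to an $\alpha$-subcube has expected $L^1$ distance at most $\eps$ from the mixtures of that type and size.
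\end{claim}

It is essential that $\alpha$ does not shrink with $\eps$. This lets us remove the restriction in one step.

\subsection{Proof of the main results assuming Claim~\ref{claim:main}}

\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
Start from $\E\prod_\omega g_\omega(x^\omega)\ge\delta^{2^k}$, with every $g_\omega=g$. We use the standard device of replacing functions by their duals. For $\omega\ne0$, let $u_\omega$ be the conditional expectation of the other factors given $x^\omega$. It is a dual function. The average equals $\langle g_\omega,u_\omega\rangle\le\|u_\omega\|$, and replacing $g_\omega$ by $u_\omega$ changes it to $\|u_\omega\|^2$. Doing this for each $\omega\ne0$ in turn gives
\[
\E\Big[g(x)\prod_{\omega\ne0}u_\omega(x^\omega)\Big]\ge\delta'(k,\delta)>0 .
\]
The factor with $|\omega|=k$ is constant in $x$. Each other factor $u_\omega(x^\omega)$ is the restriction of $u_\omega$ to a $(1-|\omega|/k)$-subcube. By Claim~\ref{claim:main} we can replace these by mixtures at a total cost of $\delta'/2$. Fixing $H$ and $z$, we find that $\pm g$ has correlation at least $\delta'/2$ with one mixture, whose type and size $C$ depend only on $k$ and $\delta$. So it has correlation at least $\delta'/2C$ with one term $a_cF(Q_c)$. Truncating $a_c$ at degree $D$ changes it by at most $\sqrt{C/D}$ in $L^2$. Take $D$ large.
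\end{proof}

\begin{lemma}\label{lem:excluded}
For all $k$ and $\eps>0$ there is $\delta>0$ with the following property. If $f$ omits a $k$-variable minor, $|w|\le1$ and $\|w\|_{\Box k}\le\delta$, then $|\langle f,w\rangle|\le\eps$.
\end{lemma}

\begin{proof}
Fix a partition $H$ with $\|w\|_H\le\delta$. A \emph{cylinder product} is a product $b_1\cdots b_k$ where $b_j$ has values in $[0,1]$ and ignores the block $H_j$. Let $\eta>0$. The usual energy increment argument gives a partition of $\zo^n$ into at most $M(k,\eta)$ cells, whose indicators are cylinder products, such that the cell average $\bar f$ satisfies $|\langle f-\bar f,b\rangle|\le\eta$ for every cylinder product $b$.

Let $\sigma$ be the omitted minor, so that $\E\prod_\omega(1+\sigma(\omega)f(x^\omega))/2=0$. Replace $f$ by $\bar f$ one vertex at a time. With the opposite vertex fixed, the other factors form a cylinder product, so each step costs at most $\eta$. By Fact~\ref{fact:box}, $(\E(1-|\bar f|)/2)^{2^k}\le2^k\eta$. For small $\eta$ this gives $\E|f-\bar f|=\E(1-\bar f^2)\le\eps/2$. Also $|\langle\bar f,w\rangle|\le M\|w\|_H\le M\delta$. Take $\delta=\eps/2M$.
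\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Take $\delta$ from Lemma~\ref{lem:excluded} and $X_0,F,D_0,c$ from Theorem~\ref{thm:inverse}. Let $\mathcal D$ be the set of all the functions $L\cdot F(Q)$ allowed in that theorem. It is closed under negation.

We claim that $f$ is within $\eps$ in $L^1$ of $(2/c)\,\mathrm{conv}(\mathcal D)$. If not, duality gives $w$ with $|w|\le1$ and
\[
\langle f,w\rangle>\eps+(2/c)\sup_{h\in\mathcal D}\langle h,w\rangle .
\]
Then $\|w\|_{\Box k}>\delta$ by Lemma~\ref{lem:excluded}. So the supremum is at least $c$, and $\langle f,w\rangle>2$, which is impossible.

The members of $\mathcal D$ have $L^2$ norm at most $1$. Sampling $m=O((c\eps)^{-2})$ terms from the convex combination puts $f$ within $2\eps$ in $L^1$ of
\[
\frac2{cm}\sum_{i=1}^mL_i\cdot F(Q_i).
\]
Let $X=X_0^m$ and $Q=(Q_1,\dots,Q_m)$. Choose $D\ge D_0$ so that each function $\xi\mapsto F(\xi_i)$ varies by at most $c\eps/2$ on sets of diameter $1/D$. On $\{x:Q(x)\in X_j\}$, replace each $F(Q_i(x))$ by its value at a fixed point of $X_j$. This costs $\eps$ in $L^1$, and leaves on that set a real polynomial $p_j$ of degree at most $D$. Put $f_j=\sign(p_j)$. Every input with the wrong sign contributes at least $1$ to the $L^1$ error, so such inputs have measure at most $3\eps$. Rescale $\eps$.
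\end{proof}

\section{Testing Polynomials Modulo 1}\label{sec:test}

Fix $d\ge0$ and $0<\beta\le1/(d+1)$. For $\psi:\zo^n\to\T$ and blocks $H_1,\dots,H_{d+1}$ let
\[
\Delta_H\psi(x,z)=\sum_\omega(-1)^{|\omega|}\psi(x^\omega).
\]
Let $e(\psi)$ be the $L^2$ norm of this sum over a $(d+1)$-dimensional cube of scale $\beta$. It vanishes on $\Poly_d(\T)$. Related tests are known in Hamming distance \cite{ASS} and, in a metric setting, for $d=1$ \cite{HM}. We need the metric version for every $d$.

\begin{lemma}\label{lem:contract}
There are $\delta_0,K>0$, depending on $d$ and $\beta$, with the following property. If $\|\psi\|\le\delta_0$, then some real polynomial $\ell$ of degree at most $d$ has $\|\ell\|\le\|\psi\|$ and $\|\psi-\ell\|\le\|\psi\|/2+Ke(\psi)$.
\end{lemma}

\begin{proof}
Let $\theta$ be the lift of $\psi$ to $(-1/2,1/2]$, and let $\ell$ be its Fourier truncation at degree $d$. Put $m=d+1$. By Parseval,
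\[
\E(\Delta_H\theta)^2=2^m\sum_I\widehat\theta(I)^2\Pr[I\text{ meets every block}]\ge(2\beta)^m\|\theta-\ell\|^2 .
\]
Let $B=\{|\theta|>2^{-m-2}\}$, a set of measure $O(\|\theta\|^2)$. If at most one vertex of the cube is in $B$, then $|\Delta_H\theta|\le3/4$, and so $|\Delta_H\theta|\le3|\Delta_H\psi|$. By Fact~\ref{fact:sse}, two vertices are in $B$ with probability $O(\|\theta\|^{2+\beta})$. Thus $\|\theta-\ell\|=O(e(\psi)+\|\theta\|^{1+\beta/2})$, which suffices for small $\delta_0$.
\end{proof}

Applying the lemma to $\psi$ minus a nearest polynomial gives
\begin{equation}\label{eq:gap}
\dist(\psi,\Poly_d(\T))\le\delta_0\quad\Longrightarrow\quad\dist(\psi,\Poly_d(\T))\le2Ke(\psi).
\end{equation}
Applying it repeatedly to a polynomial, with $\beta=1/(d+1)$, gives the first part of the next corollary. The second part holds because a degree-$d$ coefficient of a real polynomial of degree at most $d$ is $(-2)^d$ times the corresponding Fourier coefficient.

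\begin{corollary}\label{cor:small}
There is $\kappa=\kappa(d)>0$ such that every $q\in\Poly_d(\T)$ with $\|q\|\le\kappa$ is congruent to a real polynomial of degree at most $d$ and norm at most $2\|q\|$. Its coefficients satisfy $\sum_{|I|=d}|c_I|^2\le1$.
\end{corollary}

\begin{prop}\label{prop:test}
Let $G$ be a closed subgroup of $\T$ and let $\delta>0$. There is $\eta=\eta(G,d,\beta,\delta)>0$ such that every $\psi:\zo^n\to G$ with $e(\psi)\le\eta$ is within $\delta$ of $\Poly_d(G)$.
\end{prop}

\begin{proof}
First let $G=\T$. We induct on $d$, starting from the trivial case $d=-1$, where $e(\psi)=\|\psi\|$. Assume $\delta\le2^{-d-3}\delta_0$. Below, $o(1)$ tends to $0$ with $\eta$, uniformly in $n$, $\psi$ and $A$. For $A\subseteq[n]$ and an assignment $y$ to the other coordinates, let $\psi_{A,y}$ be the restriction and let $D_A(y)=\dist(\psi_{A,y},\Poly_d(\T))$.

Suppose $H_j'\subseteq H_j$ for all $j$, and let $x^\omega$ be the vertices of the $H'$-cube. Then for any $z'$,
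\[
\Delta_{H'}\psi(x,z)=\sum_\omega(-1)^{|\omega|}\Delta_H\psi(x^\omega,z'),
\]
because $\Delta_H\psi(\cdot,z')-\psi$ is a sum of functions that each ignore a block. So $\Delta_{H'}\psi$ has norm at most $2^{d+1}\eta$ whenever the random blocks $H'$ can be enlarged to blocks of scale $\beta$. This has two consequences for \emph{every} $A$.
\begin{itemize}
\item[(a)] $\E_y\,e(\psi_{A,y})^2=o(1)$.
\item[(b)] $D_A(y)$ has variance $o(1)$.
\end{itemize}
Part (a) is immediate. For (b), split the complement of $A$ at random into $\lceil1/\beta\rceil$ parts, and move from $y$ to an independent $y'$ one part at a time. The $d$-fold difference of $\psi_{A,y}-\psi_{A,y'}$ at scale $\beta$ becomes a sum of $\lceil1/\beta\rceil$ differences of the kind just bounded. By the induction on $d$ and Markov's inequality, $\psi_{A,y}-\psi_{A,y'}$ has mean square distance $o(1)$ from $\Poly_{d-1}(\T)$. This distance bounds $|D_A(y)-D_A(y')|$.

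We now show $\|D_A\|\le\delta$ by induction on $|A|$. If $|A|\le d$ then $D_A=0$. Otherwise, random blocks of scale $\beta$ in $A$ are all nonempty with probability at least $\beta^{d+1}$. So we can fix nonempty blocks in $A$ with $\|\Delta_H\psi\|=o(1)$. Up to this error, $\psi(x)$ is a signed sum of $2^{d+1}-1$ restrictions to proper subsets of $A$, each with a uniform outside assignment. Therefore
\[
\|D_A\|\le(2^{d+1}-1)\delta+o(1)\le\delta_0/4 .
\]
By (a), (\ref{eq:gap}) and Markov's inequality, $D_A(y)=o(1)$ for at least half of all $y$. By (b), $\|D_A\|=o(1)\le\delta$. This completes the induction, and $A=[n]$ gives the result.

Finally let $G=\frac1m\Z/\Z$, and let $p\in\Poly_d(\T)$ be within $\delta\le\kappa/m$ of $\psi$. Then $\|mp\|\le m\delta$. By Corollary~\ref{cor:small}, $mp$ is congruent to a real polynomial $\ell$ of norm at most $2m\delta$. So $p-\ell/m$ lies in $\Poly_d(G)$ and is within $3\delta$ of $\psi$.
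\end{proof}

\section{From Subcubes to the Whole Cube}\label{sec:glue}

The whole cube is made of about $1/\beta$ blocks of density $\beta$, but our local failure probabilities may be far larger than $\beta$. So a union bound is not available. The next lemma makes a failure probability as small as we like at a fixed scale, in exchange for boundedly many exceptional coordinates. Its proof is a sequential coupling in the style of Marton \cite{Marton}.

\subsection{Covering and connectivity}

\begin{lemma}\label{lem:couple}
For $0<a<b<1$ and $c>0$ there are $r,c'>0$ with the following property. Let $\mu_a(\mathcal A)\ge c$ and $\mu_b(\mathcal S)\ge c$. Let $\mathcal N$ be a set of pairs that has probability at most $c'$ under the nested coupling of $\mu_a$ and $\mu_b$. Then there are $A\in\mathcal A$ and $S\in\mathcal S$ with $|A\setminus S|\le r$ and $(A\cap S,S)\notin\mathcal N$.
\end{lemma}

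\begin{proof}
Sample $A\sim\mu_a(\cdot\mid\mathcal A)$ and $S\sim\mu_b(\cdot\mid\mathcal S)$ one coordinate at a time. Let $a_i,b_i$ be the probabilities of including $i$ given the respective pasts, and use one uniform threshold for both decisions. Put $v_i=(a_i-a)^2+(b_i-b)^2$. The chain rule for relative entropy and Pinsker's inequality give $\sum_i\E v_i\le\ln(1/c)$.

If $a_i>b_i$ then $v_i\ge(b-a)^2/2$. Hence $\E|A\setminus S|\le2\ln(1/c)/(b-a)^2$. Next, given the past, $i$ lies in $A\cap S$, in $S\setminus A$ or outside $S$ with probabilities within $O(\sqrt{v_i})$ of $(a,b-a,1-b)$. The relative entropy of this step is $O_{a,b}(v_i)$. By the chain rule and convexity, the law of $(A\cap S,S)$ has relative entropy at most some $B(a,b,c)$ from the nested coupling. It therefore gives $\mathcal N$ probability at most $(B+1)/\ln(1/c')$. For large $r$ and small $c'$, each of the two requirements fails with probability less than $1/2$.
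\end{proof}

\begin{corollary}\label{cor:cover}
For $d\ge1$ and $\beta,c\in(0,1)$ there is $M$ with the following property. If $\mu_\beta(\mathcal S)\ge c$, then there are at most $M$ members of $\mathcal S$ and a set $E$ of at most $M$ coordinates such that each $d$-set disjoint from $E$ lies in one of these members.
\end{corollary}

\begin{proof}
Split $[n]$ at random into $L>d/\beta$ parts. Apply Lemma~\ref{lem:couple} with $a=d/L$, $b=\beta$, $\mathcal N=\emptyset$ and the constant $\min(c,L^{-d})$. A given union of $d$ parts then lies in a member of $\mathcal S$, up to $r$ coordinates, except with probability less than $L^{-d}$. Take a union bound.
\end{proof}

\begin{lemma}\label{lem:ball}
For $\beta,c\in(0,1)$ there is $M$ with the following property. Consider a graph on $\zo^n$, with loops allowed, in which two independent points of a $\beta$-subcube are adjacent with probability at least $c$. Then some vertex that has a neighbor is the center of a ball of radius $M$ and measure at least $1/M$.
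\end{lemma}

\begin{proof}
Call $x$ \emph{$(A,t)$-rich} if its ball of radius $t$ fills at least $1/t$ of the subcube $(A,x)$. Within one such subcube, the rich points can be split into at most $t$ cells of diameter at most $4t$, by taking a maximal family of rich points with disjoint balls. For $\eps>0$ this gives two statements, with $t'$ depending only on $t$ and $\eps$.
\begin{itemize}
\item[(i)] If $A\subseteq S$, then outside a set of measure $\eps$, every $(S,t)$-rich point is $(A,t')$-rich.
\item[(ii)] If $A\cap B=\emptyset$, then outside a set of measure $\eps$, every point that is both $(A,t)$-rich and $(B,t)$-rich is $(A\cup B,t')$-rich.
\end{itemize}
For (i), discard the points whose cell fills less than $\eps/t$ of their $A$-subcube. For (ii), intersect the cells of each $A$-subcube with the $(B,t)$-rich points, and discard the intersections of density less than $\eps/t$. The ball of radius $5t$ about a remaining point fills $\eps/t^2$ of its $(A\cup B)$-subcube.

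Let $U$ be the set of $x$ whose conditional adjacency probability is at least $c/2$. It has measure at least $c/2$. For $x\in U$, the family $\mathcal S_x$ of $S$ for which $x$ is $(S,4/c)$-rich has $\mu_\beta$-measure at least $c/4$.

Take an integer $L>3/\beta$, let $\eps=c/10L$, and get $r,c'$ from Lemma~\ref{lem:couple} with parameters $1/L,\beta,\eps$. Let $\mathcal N_x$ consist of the pairs $A\subseteq S$ such that $S\in\mathcal S_x$ and $x$ is not $(A,t')$-rich. By (i), for large $t'$ the set $\mathcal N_x$ has probability at most $c'$ for all $x\in U$ outside a set of measure $\eps$.

Fix such an $x$, and let $\mathcal A$ be the family of $A$ for which $x$ is not $(A,2^rt')$-rich. Then $\mu_{1/L}(\mathcal A)<\eps$. Otherwise Lemma~\ref{lem:couple} would give $A\in\mathcal A$ and $S$ such that $x$ is $(A\cap S,t')$-rich and $|A\setminus S|\le r$, a contradiction.

Hence, for some partition of $[n]$ into $L$ parts, all points of $U$ outside a set of measure $(L+1)\eps$ are rich for every part. Apply (ii) $L-1$ times. The total loss is $2L\eps<c/2$, so some point of $U$ is $([n],M)$-rich.
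\end{proof}

\subsection{A global list of polynomials}

The next statement plays the role of the hypergraph agreement theorem of Dinur, Filmus and Harsha \cite{DFH} and of the restriction arguments in \cite{BKLM}.

\begin{prop}\label{prop:glue}
For each $d\ge0$ there is $K$ such that, for every closed subgroup $G\le\T$ and all $\beta,\tau\in(0,1)$, there is $C\geq 1/\beta$ with the following property. For every $\phi:\zo^n\to G$ there are $p_1,\dots,p_C\in\Poly_d(G)$ such that
\[
\E\Big[\min_c\|\phi-p_c\|_{R'}^2\ \Big|\ R\Big]\le K\,\dist_R(\phi,\Poly_d(G))^2+\mathrm{err}(R),\qquad\E|\mathrm{err}(R)|\le\tau .
\]
Here $R$ is a $\beta$-subcube and $R'\subseteq R$ is a $(1/C)$-subcube.
\end{prop}

\begin{proof}
For $d=0$ take a fine net of constants. For $d\ge1$ it suffices to find a bounded list $(q_c)$ in $\Poly_d(G)$ for which the inequality holds with
\[
J(R')=\min_c\dist_{R'}(\phi-q_c,\Poly_{d-1}(G))^2
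\]
inside the conditional expectation. We can then apply the case $d-1$ to each $\phi-q_c$, starting from the density of $R'$ and dividing $\tau$ by the length of the list.

Let $\sigma>0$ be small. Constants in $O(\cdot)$ depend only on $d$, and $M$ denotes quantities bounded in terms of $d,\beta,\sigma$. For a subcube $(S,x)$, choose a polynomial $p_{S,x}\in\Poly_d(G)$ nearest to $\phi$ on it, depending only on the subcube. Let $D(S,x)$ be the squared distance, and let $T_{S,x}$ be the array of degree-$d$ coefficients of $p_{S,x}$, indexed by the $d$-subsets of $S$.

\emph{Step 1: choosing a scale.} Along nested random subcubes, $D$ is a supermartingale in $[0,1]$, so its mean square increments sum to at most $1$. Apply this to the densities $2b_i-b_i^2,\ b_i,\ b_i^2$ for $i=0,1,\dots$, where $b_0=\beta/2$ and $b_{i+1}=b_i^2/2$. We find $b=b_i$, with $i\le\sigma^{-2}$, such that for independent $S,S'\sim\mu_b$ the values of $D$ at $S\cup S'$, $S$, $S'$ and $S\cap S'$ are within $O(\sigma)$ of each other in $L^1$. They are then within $O(\sigma)$ of $\bar D(x)=\E_SD(S,x)$.

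The same is true of $\|\phi-p_{S,x}\|^2_{(S\cap S',x)}$, because it is at least $D(S\cap S',x)$ and has the same mean as $D(S,x)$. Let $U=\{x:\bar D(x)\le\kappa^2/8\}$. Call $S,S'$ \emph{compatible at $x$} if
\[
\sum_{I\subseteq S\cap S'}|T_{S,x}(I)-T_{S',x}(I)|^2\le1 .
\]
By Corollary~\ref{cor:small} this holds whenever both polynomials are within $\kappa/2$ of $\phi$ on $(S\cap S',x)$. So the probability that $x\in U$ and $S,S'$ are incompatible is $O(\sigma)$.

Call $S$ \emph{popular at $x$} if it is compatible with at least $2/3$ of all $S'$. Let $U_0$ be the set of $x\in U$ at which at least half of all $S$ are popular. Except with probability $O(\sigma)$, if $x\in U$ then $x\in U_0$ and $S$ is popular at $x$.

\emph{Step 2: one array for each point.} Write $T\approx T'$ \emph{on $A$} if there is a set $E$ with $|E|\le M$ and $\sum_{I\subseteq A\setminus E}|T(I)-T'(I)|^2\le M$. This relation can be chained a bounded number of times. Corollary~\ref{cor:cover} gives the following rule.
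\begin{quote}
$(*)$ If $T\approx T'$ on $A\cap S'$ for a family of sets $S'$ of measure at least $1/M$, at one of the boundedly many densities in use, then $T\approx T'$ on $A$.
\end{quote}
Fix $x\in U_0$. If $S_1,S_2$ are popular, then a third of all $S'$ are compatible with both. By $(*)$, $T_{S_1,x}\approx T_{S_2,x}$ on $S_1\cap S_2$. Now take a cover by popular sets as in Corollary~\ref{cor:cover}. Define $T_x(I)$ using the first set of the cover that contains $I$, and let it be $0$ if there is none. Then $T_x\approx T_{S,x}$ on $S$ for every popular $S$.

\emph{Step 3: boundedly many arrays.} Let $U'\subseteq U_0$ have measure at least $\sigma$. Take independent points $x,x'$ of a $b$-subcube with free set $S$. By Jensen's inequality, with probability at least $\sigma^2/4$ both are in $U'$ and $S$ is popular at both. In that event $T_x\approx T_{S,x}=T_{S,x'}\approx T_{x'}$ on $S$.

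For pairs $(x,x')$ of total probability at least $\sigma^2/8$, this event has conditional probability at least $\sigma^2/8$. Given $(x,x')$, the set $S$ is the union of $\{i:x_i\ne x_i'\}$ and a sample from $\mu_{b/(2-b)}$. So $(*)$ shows that $T_x\approx T_{x'}$ on $[n]$ for these pairs. Apply Lemma~\ref{lem:ball} to the graph they form. We get a subset of $U'$ of measure $1/M$ on which all $T_x$ are $\approx$ to one array.

Remove this subset and repeat. We obtain at most $M$ arrays $T_c$ such that every $x\in U_0$, outside a set of measure $\sigma$, has $T_x\approx T_c$ on $[n]$ for some $c$. Put $q_c=\sum_{|I|=d}T_c(I)\prod_{i\in I}x_i$.

\emph{Step 4: lowering the degree.} Let $R'\subseteq R_1\subseteq R$, where $R_1=(S,x)$ is a $b$-subcube. Call $R_1$ \emph{listed} if $T_{S,x}\approx T_c$ on $S$ for some $c$. The probability that $x\in U$ and $R_1$ is not listed is $O(\sigma)$.

Suppose $R_1$ is listed and $R'$ keeps each of its free coordinates with probability $\rho$. Then $R'$ keeps an exceptional coordinate with probability at most $M\rho$. The other surviving entries of $T_{S,x}-T_c$ have expected sum of squares at most $M\rho^d$. So for small $\rho$, with probability $1-\sigma$ the polynomial $p_{S,x}-q_c$ is within $\sigma$ of $\Poly_{d-1}(G)$ on $R'$. Indeed, if $G$ is finite then the surviving entries vanish, and if $G=\T$ we subtract the combination of degree-$d$ Fourier characters with these top coefficients. Hence $\E[J(R')\mid R_1]\le D(R_1)+O(\sigma)$.

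If $x\notin U$, use $J\le1/4\le2\kappa^{-2}\bar D(x)$ and $\E|\bar D(x)-D(R_1)|=O(\sigma)$. Altogether $\E[J(R')\mid R_1]\le O(D(R_1))$, up to an error of $O(\sigma)$ in $L^1$. Finally $\E[D(R_1)\mid R]\le D(R)$. Choose $\sigma$ small in terms of $\tau$.
\end{proof}

\subsection{Maps into nilspaces}

The \emph{defect at scale $\beta$} of $P:\zo^n\to X$ is the expected distance from $(P(x^\omega))_\omega$ to $C^k(X)$, over a $k$-dimensional cube of scale $\beta$. Write $d_R(P,Q)$ for the mean distance between $P$ and $Q$ on $R$.

\begin{prop}\label{prop:nil}
Let $X$ be a compact $s$-step nilspace of finite rank with $s<k$, and let $\delta>0$. There is $\eta>0$ such that, for every $\beta_0\in(0,1/k]$, there are $C$ and a set $B\subset(0,\beta_0]$ of at most $s$ scales with the following property. If $P$ has defect at most $\eta$ at each scale in $B$, then there are $Q_1,\dots,Q_C\in C^n(X)$ with $\E\min_cd_R(P,Q_c)\le\delta$, where $R$ is a $(1/C)$-subcube.
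\end{prop}

\begin{proof}
By concavity of the minimum, the conclusion persists for subcubes of smaller density. We induct on $s$; the case $s=0$ is trivial. Let $\pi:X\to X'$ and $Z$ be as in Fact~\ref{fact:nil}. For $\xi,\xi'\in X$ let $\xi\ominus\xi'$ be an element $a\in Z$ that minimizes the distance from $\xi$ to $\xi'+a$. The action is free and $Z$ is compact, so $\ominus$ is continuous at every pair lying in a common fiber.

Apply the induction hypothesis to $\pi P$ with a small accuracy $\delta_1$; its defects are small enough if $\eta$ is. We get a list of length $C'$, whose members we lift to $Q_c\in C^n(X)$. Put $\phi_c=P\ominus Q_c$. Let $\beta=\min(1/C',\beta_0)$, and add the scale $\beta/k$ to $B$. For a $\beta$-subcube $R$, let $c=c(R)$ minimize $d_R(\pi P,\pi Q_c)$. Below, $o(1)$ tends to $0$ with $\delta_1$ and $\eta$, at a rate depending only on $X$ and $k$.

A cube of scale $1/k$ inside $R$ is a cube of scale $\beta/k$ in $\zo^n$. With probability $1-o(1)$, the values of $P$ on it are within $o(1)$ of a member of $C^k(X)$, and $\pi P$ is within $o(1)$ of $\pi Q_c$ at every vertex. Two members of $C^k(X)$ with the same projection differ by a member of $\Poly_s(Z)$. By compactness, the alternating sum of $\phi_c$ over an $(s+1)$-dimensional face is therefore $o(1)$. Also $\E\,d_R(P,Q_c+\phi_c)=o(1)$.

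Write $Z$ as a product of closed subgroups of $\T$. Proposition~\ref{prop:test}, applied on $R$ at scale $1/k$ to each component, gives
\[
\E\,\dist_R(\phi_{c(R)},\Poly_s(Z))^2=o(1).
\]
Apply Proposition~\ref{prop:glue} to every component of every $\phi_c$, with $\tau=\delta_1/C'$. Combining components yields bounded lists $p_{c,i}\in\Poly_s(Z)$ with $\E\min_i\|\phi_{c(R)}-p_{c(R),i}\|^2_{R'}=o(1)$, for subcubes $R'\subseteq R$ of small constant density. The maps $Q_c+p_{c,i}$ are polynomial and form the required list. The choices of $\delta_1$ and $\eta$ do not depend on $\beta_0$.
\end{proof}

\section{Proof of Claim~\ref{claim:main}}\label{sec:claim}

Suppose the claim fails for some $\alpha$ and $\eps$. By Fact~\ref{fact:nil} there is a countable list of types that contains, for each $X$, a uniformly dense set of functions $F$. By merging, we can choose dual functions $u_j$ such that $u_j$ violates the claim for each of the first $j$ types and every size up to $j$. Form the limit of Section~\ref{sec:limit}, and fix a small $\delta>0$.

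\emph{One nilspace for all components.} Consider the algebra of subsets of $\Omega$ generated by the sets $\{y_v<\theta\}$. Here $\theta$ ranges over a countable dense set of reals that are not atoms of any coordinate under $\nu^0$. Call $P:\Omega\to X$ \emph{simple} if it takes finitely many values, all in a fixed countable dense subset of $X$, and its level sets are in this algebra. There are countably many simple maps. They are continuous $\nu^0$-almost everywhere, and they are dense in measure for every probability measure on $\Omega$.

For a type $(X,F)$ and a map $P$, put $w=(W-F\circ P)/2$ and
\[
I_1=\E\,\dist\big((P(Y_\omega))_\omega,\,C^k(X)\big),\qquad I_2=\E\prod_{\omega\in\zo^k}w(Y_\omega),\qquad I_3=|\E[w\cdot F\circ P]| .
\]
Say that $(X,F)$ \emph{serves} $t$ if, for every $\eta>0$, some simple $P$ has $I_1<\eta$ and $I_2,I_3<\delta$ under $\nu_t$. This is a measurable condition on $t$.

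Almost every $t$ is served by a type on our list. Indeed, take $\gamma$ from Theorem~\ref{thm:CS}. By the inverse limit property there are a listed type $(X,F)$ and a factor $P:\Omega\to X$ of $\gamma$ with $\|\E[W\mid\gamma]-F\circ P\|\le\delta$. Then $I_1=0$ and $I_2,I_3\le\delta/2$. Now approximate $P$ by simple maps.

So finitely many types serve all $t$ outside a set of measure less than $\delta$. Let $(X,F)$ be their merge. Given $\eta>0$, define $P(y)$ by using the first suitable type and simple map for $t=T(y)$, with constants in the unused factors of $X$. For unserved $t$ let $P$ be constant. Recall that $T$ has the same value at all vertices. After approximating once more, we obtain a simple $P:\Omega\to X$ such that, under $\nu$,
\begin{equation}\label{eq:I}
I_1<\eta\delta/k,\qquad I_2<2\delta,\qquad I_3<2\delta .
\end{equation}
The type $(X,F)$ does not depend on $\eta$.

\emph{Returning to finite $n$.} Choose $\delta_1$ so that mean distance at most $\delta_1$ in $X$ forces mean difference at most $\delta$ in $F$. Let $\eta$ be given by Proposition~\ref{prop:nil} for $X$ and $\delta_1$, and take $P$ as in (\ref{eq:I}). By weak convergence there is $\beta_0\le1/k$ such that (\ref{eq:I}) holds, in the limit over $j$, for cubes of each scale $\beta\le\beta_0$. Take $B$ and $C$ from Proposition~\ref{prop:nil}. For infinitely many $j$, (\ref{eq:I}) holds at all scales in $B\cup\{\beta_0\}$, with expectations taken over the environment and the cube.

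Fix such a $j$. For each environment let $u=W\circ Y$ be the restriction of $u_j$, and regard $P$ and $w$ as functions of the free coordinates through $Y$. By (\ref{eq:dual}) and the monotonicity in Fact~\ref{fact:box}, $\E\langle u,w\rangle\le(2\delta)^{2^{-k}}$. Therefore
\[
\E\|u-F\circ P\|^2=2\E\langle u,w\rangle-2\E\langle F\circ P,w\rangle\le2(2\delta)^{2^{-k}}+4\delta .
\]
By Markov's inequality, for all but a $\delta$ fraction of environments $P$ has defect at most $\eta$ at every scale in $B$. For these, Proposition~\ref{prop:nil} gives polynomial maps $Q_1,\dots,Q_C$. Let $c(R)$ be the best index for a $(1/C)$-subcube $R=(S,x)$, and put
\[
a_c(x)=\Pr_S[c(S,x)=c],\qquad h=\sum_ca_c\cdot F(Q_c).
\]
Then $\|F\circ P-h\|_1\le\E_R\E_{x\in R}|F(P(x))-F(Q_{c(R)}(x))|\le\delta$.

It remains to bound the influence. We have $a_c=\E_S\,g_S$, where $g_S$ has values in $\zo$ and ignores the coordinates in $S$. So $\widehat{g_S}(I)=0$ unless $I\cap S=\emptyset$, and Cauchy--Schwarz gives $\widehat{a_c}(I)^2\le(1-1/C)^{|I|}\,\E_S\,\widehat{g_S}(I)^2$. Hence
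\[
\Inf(a_c)\le\max_{m\ge0}\,m(1-1/C)^m\le C .
\]
Thus $h$ is a mixture of type $(X,F)$ and size $C$. Replacing $F$ by a listed function costs at most $\delta$ more. For small $\delta$, the expected distance from $u$ to the mixtures of one listed type and size $C$ is less than $\eps$ for infinitely many $j$. This contradicts the choice of the $u_j$. \qed

\section{Discussion}\label{sec:disc}

Our proofs use compactness, so they give no explicit bounds on $D$ or on the complexity of $X$. Finding such bounds is the main question left open. For $k=2$, explicit bounds are available in \cite{BKLM}.

In Theorem~\ref{thm:sens} there is no universal rate. Let $p_n$ be a nondecreasing sequence of primes that tends to infinity arbitrarily slowly. Take all minors of the functions that test whether $p_n$ divides $x_1+\dots+x_n$. The symmetric $n$-variable members have $O(1+n/p_n)$ alternations, and the average sensitivity reaches order $n/p_n$.

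One can still ask for a sharper form of the Gotsman--Linial principle. In every minor-closed class, do the largest average sensitivity and the largest number of alternations on $n$ variables differ by $o(n)$? Theorem~\ref{thm:sens} answers this whenever either quantity is $o(n)$.

\end{document}
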